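# Convergence and Computing Power of Morphological Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical theory of Hopfield networks rests on an energy function, which shows that symmetric weights force a net to settle. A morphological neuron takes a maximum of sums instead of a sum of products, and the classical energy no longer applies. In this paper we study morphological networks with symmetric weights and no self-connections, in which one neuron fires at a time. We prove that every bounded trajectory converges if the activation functions are all non-increasing or all non-decreasing. The states may be real, and no continuity is assumed.

We then consider the two-state network of Ritter and Sussner, with $n$ neurons and at most $k$ distinct thresholds. For $13\le k\le n$, the worst-case number of state changes under random firing is $(1+n/k)^{\Theta(k)}$. Nevertheless, some firing order always reaches a stable state within $2n(k+1)$ steps. Under random firing, polynomial-size families of these networks decide exactly P/poly if no error is allowed, and exactly PSPACE/poly if an exponentially small error is allowed. The second result needs only weights of logarithmic precision, with which classical Hopfield networks settle in polynomial time.

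## 1. Introduction

Ritter and Sussner [13] proposed a general model of neural computation based on addition and maximum. Their recurrent network has two-state neurons, symmetric connections, and a random firing order. They used it to simulate circuits of NAND gates, and they left the efficiency of the model open. They also reported that the morphological analogues of Hopfield nets they had examined usually converge much faster than classical ones. Later work established one-step convergence for autoassociative morphological memories [14], whose weight matrices have a special form. More recent work has concentrated on feed-forward architectures [5]. We know of no published convergence theorem for general symmetric morphological networks.

The corresponding classical questions are well understood. Symmetric threshold networks reach a stable state under asynchronous firing [8], and a cycle of length at most two under parallel firing [7]. Similar statements hold for real-valued states under additional hypotheses [9]. The number of state changes is at most proportional to the total size of the integer weights [6]. With large weights, there are initial states from which every firing order takes exponential time [15]. Orponen showed that polynomial-size networks compute P/poly with polynomially bounded weights and PSPACE/poly with arbitrary weights [11], and that the firing order can be made irrelevant [12].

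In this paper we answer the morphological versions of three questions. Does a symmetric network always settle? How long can this take? What can it compute on the way? The first answer is yes, for arbitrary monotone activations of a common direction (Theorem 1). For two-state networks, the second answer is governed by the number of distinct thresholds and not by the size of the weights (Theorems 2, 3 and 5). The third answer depends on whether an error is tolerated (Theorem 6). In particular, the NAND construction of [13] already has the full power of error-free networks, up to polynomial size, while an exponentially small error probability gives all of polynomial space.

We should distinguish our setting from the theory of nonexpansive maps, which covers lattice networks without symmetry. There, order-preserving maps can have periods as large as $\binom{n}{\lfloor n/2\rfloor}$ [10, 2]. Our activations may have arbitrary gain and may jump, so that theory does not apply.

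## 2. Computational Basis for Morphological Hopfield Networks

Let $W=(w_{ij})$ be a symmetric $n\times n$ matrix over $\mathbb R\cup\{-\infty\}$. We assume that $w_{ii}=-\infty$ and that every row has a finite entry. In the state $\mathbf a=(a_1,\dots,a_n)$, the total input to neuron $i$ is

$$\tau_i=\bigvee_{j=1}^n (a_j+w_{ij}). \tag{1}$$

At each step one neuron fires and the others keep their values. In a *real-valued network*, neuron $i$ has an activation function $f_i:\mathbb R\to\mathbb R$, and firing it gives

$$a_i(t+1)=f_i(\tau_i). \tag{2}$$

We also allow *damped* firing, in which $a_i(t+1)$ is any number between $a_i(t)$ and $f_i(\tau_i)$, inclusive. The network is *inhibitory* if every $f_i$ is non-increasing, and *excitatory* if every $f_i$ is non-decreasing.

In a *binary network* the states are 0 (off) and 1 (on), and firing neuron $i$ gives

$$a_i(t+1)=\begin{cases}1&\text{if }\tau_i<\theta_i,\\ a_i(t)&\text{if }\tau_i=\theta_i,\\ 0&\text{if }\tau_i>\theta_i.\end{cases} \tag{3}$$

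This is the network of [13, Section 3], which is written there with minima. The substitution $a\mapsto 1-a$, $w\mapsto -w$, $\theta\mapsto 1-\theta$ converts one form into the other.

Some neurons may be designated as *input neurons*, which never fire. *Random firing* chooses a non-input neuron uniformly and independently at each step. A neuron is *stable* if firing it would change nothing, and a state is stable if all non-input neurons are.

We shall describe binary networks by directed graphs. A *NOR net* is a loopless directed graph in which a firing vertex takes the value 1 exactly when all its in-neighbors are 0. It is *$k$-ranked* if there are ranks $\rho(i)\in\{1,\dots,k\}$ such that every arc $j\to i$ either has $\rho(j)>\rho(i)$ or is accompanied by the arc $i\to j$.

**Lemma 1.** *Every $k$-ranked NOR net is a binary network with at most $k$ distinct thresholds, whose thresholds and off-diagonal weights are multiples of $1/(2k+2)$ in $[-1,1]$. Changing each of these parameters by less than $1/(4k+4)$ does not change the dynamics.*

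*Proof.* Put $\theta_i=\rho(i)/(k+1)$. Let $w_{ij}=w_{ji}$ be $0$ if both arcs are present and $-1$ if neither is. Let it be $\theta_i-1+1/(2k+2)$ if only $j\to i$ is present. Then $w_{ij}<\theta_i$ in all cases. Moreover, $1+w_{ij}>\theta_i$ if $j\to i$ is an arc, and $1+w_{ij}<\theta_i$ otherwise. All these inequalities hold with margin at least $1/(2k+2)$. ∎

## 3. Convergence of Real-Valued Networks

Symmetry alone does not force convergence.

**Example 1.** Let $n=2$, $w_{12}=0$, $f_1(\tau)=\tau$ and $f_2(\tau)=-\tau$. Starting from $(1,1)$, alternate firing runs through the four states $(\pm1,\pm1)$ forever.

Once the activations have a common direction, no further condition on them is needed.

**Theorem 1.** *Let $\mathbf a(t)$ be a bounded trajectory of an inhibitory or excitatory network, damped or not, with any firing order. Then for every $i$ and every real $s$, the sign of $a_i(t)-s$ is eventually constant. In particular, $\mathbf a(t)$ converges.*

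The proof uses level sets, as in the threshold decomposition of mathematical morphology [16]. A *cut* is a pair $C=(i,U)$, where $U$ is $[s,\infty)$ or $(s,\infty)$. We call $s$ its *level*. The cut is *on* when $a_i\in U$, and it is *restless* if it turns on and off infinitely often. We must show that no cut is restless.

For a restless cut, put

$$V=\begin{cases}\mathbb R\setminus f_i^{-1}(U)&\text{in the inhibitory case},\\ f_i^{-1}(U)&\text{in the excitatory case}.\end{cases}$$

Even with damping, $C$ can turn on only when $f_i(\tau_i)\in U$, and off only when $f_i(\tau_i)\notin U$. Hence $V$ is an upper half-line with a finite endpoint $v$. Define the *height* of $C$ by

$$h(C)=s+v,$$

and let $\chi(C)\in\{0,1,2\}$ be the number of open half-lines among $U$ and $V$.

For each $j$ with $w_{ij}$ finite, let $C^j$ be the cut $(j,V-w_{ij})$. By (1), $\tau_i\in V$ if and only if some $C^j$ is on. We say that $C^j$ *acts on* $C$ at a given step if $C$ is on and $C^j$ turns on (inhibitory case) or off (excitatory case). If this happens infinitely often, $C^j$ is a *successor* of $C$.

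**Lemma 2.** *Every restless cut $C$ has a successor. Every successor $C'=C^j$ is restless, and its level $s'$ satisfies*

$$s+s'+w_{ij}=h(C). \tag{4}$$

*Moreover, $h(C')\ge h(C)$, and equality implies $\chi(C')>\chi(C)$.*

*Proof.* Consider a step at which $C$ turns on and the next step at which it turns off. In the inhibitory case, all $C^j$ are off at the first step and some $C^j$ is on at the second. In the excitatory case, some $C^j$ is on at the first step and all are off at the second. Either way, some $C^j$ acts on $C$ in between. Thus a successor exists, and every successor is restless. Equation (4) holds because $s'=v-w_{ij}$.

Let $V'$ and $v'$ belong to $C'$. At a step when $C'$ acts on $C$, we have $\tau_j\notin V'$ and $a_i\in U$. By the symmetry of $W$,

$$v'\ge\tau_j\ge a_i+w_{ij}\ge s+w_{ij}.$$

Adding $s'=v-w_{ij}$ gives $h(C')\ge h(C)$. Equality requires $U$ to be closed and $V'$ to be open. Since $V-w_{ij}$ is open exactly when $V$ is, equality gives $\chi(C')=\chi(C)+1$. ∎

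With finitely many states this would finish the proof. With real states, heights can increase forever by summable amounts, and we have to exclude this.

*Proof of Theorem 1.* Suppose that restless cuts exist, and let $\Phi$ be the supremum of their heights. It is finite by (4) and boundedness. By Lemma 2 it is not attained, since $\chi$ takes only three values.

Let $l_i=\liminf a_i(t)$ and $u_i=\limsup a_i(t)$. A restless cut of neuron $i$ has its level in $[l_i,u_i]$, and every cut with level in $(l_i,u_i)$ is restless. Only finitely many cuts have level $l_i$ or $u_i$.

*The inhibitory case.* Put $g_i(s)=\sup\{\tau:f_i(\tau)\ge s\}$. This function is non-increasing and left-continuous. On $(l_i,u_i)$, the height $h_i(s)=s+g_i(s)$ of the closed cut is therefore upper semicontinuous. The open cut at level $s$ has height at most $h_i(s)$.

When $l_i<u_i$, call an endpoint $e\in\{l_i,u_i\}$ *critical* if $\limsup h_i(s)=\Phi$ as $s\to e$ from inside the interval. Choose $\delta>0$ such that $3\delta$ is smaller than every nonzero $u_i-l_i$ and every nonzero $|e+e'+w_{ij}-\Phi|$, where $e$ and $e'$ range over the endpoints for $i$ and $j$.

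On each compact subinterval of $(l_i,u_i)$, the function $h_i$ attains a maximum, which is less than $\Phi$. Hence there is $\eta\in(0,\delta]$ such that every restless cut of height at least $\Phi-\eta$ has its level strictly inside $(l_i,u_i)$ and within $\delta$ of a critical endpoint $e$. This endpoint is unique. Call these the *top cuts*, and put

$$d=s-e\ne0,\qquad \psi=\Phi-h(C)>0.$$

A successor of a top cut is a top cut, with $\psi'\le\psi$. By (4) we have $|e+e'+w_{ij}-\Phi|\le3\delta$, so this quantity is zero. Consequently

$$d+d'=-\psi. \tag{5}$$

Suppose that $d<0$, so that $e=u_i$. Since $u_i$ is critical and $g_i$ is non-increasing, $g_i\ge\Phi-u_i$ throughout $(l_i,u_i)$. It follows that $v\ge\Phi-u_i$, whether the cut is open or closed. Thus $\psi\le-d$, and (5) gives $d'\ge0$, hence $d'>0$. So there is a top cut with some positive value $d=d_0$.

Let $K$ be the set of top cuts with $d\ge d_0$. Applying (5) twice, we see that a second successor of a cut in $K$ satisfies

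$$d''=d+\psi-\psi'\ge d,$$

so it belongs to $K$. The levels of the cuts in $K$ lie in the compact intervals $[l_i+d_0,l_i+\delta]$ with $l_i$ critical. The maximum of the $h_i$ over these intervals is attained by a closed cut, which belongs to $K$. Among the cuts of greatest height in $K$, choose one with the largest $\chi$. Its second successor contradicts Lemma 2.

*The excitatory case.* Now put $g_i(s)=\inf\{\tau:f_i(\tau)\ge s\}$ and $h_i(s)=s+g_i(s)$. Then $g_i$ is non-decreasing and left-continuous. Let $S$ be the set of neurons with $l_i<u_i$ and $\lim_{s\uparrow u_i}h_i(s)=\Phi$. Heights increase with the level, and $\Phi$ is not attained. Hence $S$ is nonempty, and for some $\eta>0$ every restless cut of height greater than $\Phi-\eta$ belongs to a neuron in $S$.

For $i\in S$, the cut $[u_i,\infty)$ is not restless, since its height would be $\Phi$. It is not eventually on, since $l_i<u_i$. Thus from some time onward $a_i(t)<u_i$ for all $i\in S$. From that time onward,

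$$M(t)=\max_{i\in S}h_i(a_i(t))$$

is less than $\Phi$, while $\limsup M(t)=\Phi$. So $M$ sets infinitely many records, and their values tend to $\Phi$.

At a record step $t$, some $i\in S$ rises to a value $r$ with $h_i(r)=M(t+1)$. Let $j$ attain the maximum in $\tau_i$, and put $r'=a_j(t)$. Then

$$r\le f_i(r'+w_{ij}). \tag{6}$$

Pass to infinitely many records with the same $i$ and $j$. Along them, $r\to u_i$.

We first show that $j\in S$. Fix $s\in(l_i,u_i)$ with $h_i(s)>\Phi-\eta$, and let $C=(i,[s,\infty))$. After each sufficiently late record, both $C$ and $C^j$ are on. When $C$ next turns off, $C^j$ is off. Hence $C^j$ is a successor of $C$, its height exceeds $\Phi-\eta$, and $j\in S$.

Now take a record with $r>l_i$. When $a_i$ next drops below $r$, we must have $a_j<r'$, by (6). So $a_j$ dropped below $r'$ while $a_i\ge r$, which gives $g_j(r')\ge r+w_{ij}$. Equation (6) also gives $g_i(r)\le r'+w_{ij}$. Therefore

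$$M(t)\ge h_j(r')\ge r+r'+w_{ij}\ge h_i(r)=M(t+1),$$

which is impossible at a record. ∎

**Corollary 1.** *Consider a bounded undamped trajectory of an inhibitory or excitatory network.*

1. *If every $f_i$ has finite range, the trajectory is eventually constant.*
2. *If every $f_i$ is continuous and every neuron fires infinitely often, the limit is a stable state.*
3. *If instead all neurons fire simultaneously at each step, then $\mathbf a(2t)$ and $\mathbf a(2t+1)$ both converge.*

*Proof.* The first two statements follow at once. For the third, take two copies of the neurons and join $i$ in one copy to $j$ in the other with weight $w_{ij}$. Firing all neurons of one copy, one at a time, performs a parallel step. Alternate between the copies and apply Theorem 1. ∎

## 4. Convergence Time of Binary Networks

A binary network without ties can be rewritten as a classical Hopfield net by replacing each maximum with a sum of exponentials. Its convergence is thus to be expected. The bounds in this section, however, have no counterpart for general classical nets. Input neurons contribute only constants here, so "neuron" means "non-input neuron."

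Both bounds come from one observation. Suppose that $i$ is on and that $j$ turns on. Then $1+w_{ij}\le\tau_j<\theta_j$. Hence

$$1+w_{ij}>\theta_i\quad\Longrightarrow\quad\theta_j>\theta_i. \tag{7}$$

**Theorem 2.** *A binary network with $n$ neurons and at most $k$ distinct thresholds makes at most $2(1+n/k)^k+n$ state changes, from any initial state and under any firing order.*

*Proof.* Suppose that $i$ turns on and later turns off. In between, $\tau_i$ has risen from below $\theta_i$ to above it. So some $j$ with $1+w_{ij}>\theta_i$ turned on while $i$ was on, and $\theta_j>\theta_i$ by (7).

Let $n_r$ be the number of neurons with the $r$th largest threshold. Let $A_r$ count the steps at which a neuron with one of the $r$ largest thresholds turns on. Each of the $n_r$ neurons turns on at most $1+A_{r-1}$ times, so

$$1+A_r\le(1+n_r)(1+A_{r-1}).$$

Thus $A_k<\prod_r(1+n_r)\le(1+n/k)^k$. At most $A_k+n$ steps turn a neuron off. ∎

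In particular, random firing reaches a stable state with probability one, and each state change takes at most $n$ steps in expectation.

A well-chosen order does much better. Call a neuron $j$ a *candidate* if it is off and $\tau_j<\theta_j$. A candidate *disrupts* a neuron $i$ if $i$ is on and $1+w_{ij}>\theta_i$.

STEP 1. While some neuron $i$ is on and has $\tau_i>\theta_i$, fire it.

STEP 2. If some candidate $j$ disrupts some $i$, fire $j$, then fire $i$, and return to Step 1.

STEP 3. Fire each remaining candidate once, in order of decreasing threshold.

**Theorem 3.** *From any state of a binary network with $n$ neurons and at most $k$ distinct thresholds, this procedure reaches a stable state after at most $2n(k+1)$ firings.*

*Proof.* Give the value $r$ to each neuron with the $r$th largest threshold. Let $P\le nk$ be the total value of the neurons that are on. Step 1 does not increase $P$. Step 2 turns $j$ on and $i$ off, and so decreases $P$ by (7). Hence Steps 1 and 2 turn neurons on at most $nk$ times, and off at most $nk+n$ times. Step 3 uses at most $n$ firings.

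During Step 3 the total inputs can only increase, so no candidate is left at the end. Suppose that turning on $j$ in Step 3 made $\tau_i>\theta_i$ for some $i$ that was on. Then $i$ was not on at the start of Step 3, because $j$ disrupted no neuron at that time. So $i$ was turned on earlier in Step 3, and $\theta_i\ge\theta_j$. This contradicts (7). The final state is therefore stable. ∎

For ranked NOR nets, the mere existence of a stable state also follows from Duchet's theorem on kernels of digraphs [4]. Theorem 3 shows that one can be reached quickly from every initial state.

## 5. Computing Capabilities under Random Firing

We now show that random firing can avoid all these short routes, and can carry out an exponentially long computation while doing so. The plan of driving a simulation with a counter is due to Orponen in the classical setting [11]. Covering the settling time of logic by a delay line is a standard device of self-timed circuits [17]. The difficulty here is that every one-way arc must descend in rank. By Theorem 3, any solution must also depend on timing.

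Let $F:\{0,1\}^d\times\{0,1\}^s\to\{0,1\}^s$ have each coordinate given in disjunctive normal form. Let $\sigma$ be $d+s$ plus the total number of terms. For an input $\mathbf u$, define $\mathbf z_0=\mathbf 0$ and $\mathbf z_{t+1}=F(\mathbf u,\mathbf z_t)$.

**Theorem 4.** *Let $b,h\ge1$ be integers, let $0<\varepsilon<1$, and put $M=(b+1)^h-1$. There is a $(3h+10)$-ranked NOR net with $O(bh+\sigma+\log(1/\varepsilon))$ neurons, including $d$ input neurons, and an initial state of its non-input neurons, with the following property. For every input $\mathbf u$, with probability at least $1-\varepsilon$, random firing makes at least $M$ state changes and ends in a stable state in which $s$ designated neurons hold $\mathbf z_M$.*

*Proof.* We write $g\Leftarrow g_1,\dots,g_m$ to list the in-neighbors of $g$. The symbol $\bar g$ denotes an additional neuron with $\bar g\Leftarrow g$, called an *inverter*. A *latch* $g$ with reset list $R$ and set list $S$ is a pair of neurons

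$$g\Leftarrow g^\circ,R,\qquad g^\circ\Leftarrow g,S.$$

It *holds 1* when $(g,g^\circ)=(1,0)$, and *holds 0* when $(g,g^\circ)=(0,1)$. A latch holding 1 is unchanged while its reset list is off. A latch holding 0 is unchanged while its set list is off.

All partners $g^\circ$ will have the lowest rank. Consequently a latch can be set from any other rank, although it can be reset only from above.

*The counter.* A *task* is a pair $\alpha=(r,m)$ with $1\le r\le h$ and $1\le m\le b$. We call $r$ its *digit* and order the tasks lexicographically. Each task has latches $p_\alpha$ and $q_\alpha$, with set lists $\{s_\alpha\}$ and $\{s'_\alpha\}$ respectively. Both have as reset list all $e_\beta$ with $\beta$ in a higher digit. The remaining connections are

$$
\begin{aligned}
e_\alpha&\Leftarrow\bar p_\alpha,\ q_\alpha, &\qquad s_\alpha&\Leftarrow\bar Y_{3D},\ \bar q_\beta\ \ (\beta<\alpha),\\
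c&\Leftarrow\text{all } e_\alpha, & s'_\alpha&\Leftarrow\bar X_{3D},\ \bar p_\alpha.
\end{aligned}
$$

A task is *finished* if both its latches hold 1, and *fresh* if both hold 0. The counter represents a number in base $b+1$ when, in each digit, an initial segment of the tasks is finished and the rest are fresh. Finishing the least fresh task and clearing all lower digits adds one to this number.

*The timers.* The integer $D$ is chosen below. Timer $X$ consists of a neuron $X_0\Leftarrow c$ and latches $X_1,\dots,X_{3D}$. The latch $X_l$ has reset list $\{c\}$ and set list $\{X_{l-1}\}$. We add a neuron

$$K_X\Leftarrow\bar X_D,\ X_{2D},\ c.$$

Timer $Y$ and the neuron $K_Y$ are built in the same way, with $\bar c$ in place of $c$.

A timer is *idle* if its first neuron is off and all its latches hold 0. If $X$ is idle when $c$ turns off, then while $c$ stays off the neurons $X_0,X_1,\dots,X_{3D}$ turn on in this order and stay on. The same holds for $Y$ and $\bar c$.

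*The registers.* There are latches $A_1,\dots,A_s$ and $B_1,\dots,B_s$. The latch $B_i$ is reset by $K_X$ and has one set gate for each term of $F_i$. The in-neighbors of this gate are $\bar X_D$ and the complements of the literals of the term, taken from the input neurons, the $A_j$, or their inverters. The latch $A_i$ is reset by $K_Y$ and has one set gate, with in-neighbors $\bar Y_D$ and $\bar B_i$.

*The ranks.* From highest to lowest, these are:

- the inputs;
- for $r=h,\dots,1$, three ranks containing the $p_\alpha,q_\alpha$ of digit $r$, their inverters, and the $e_\alpha$ of digit $r$;
- four ranks containing $c$, then $\bar c$, then all $X_l,Y_l$, then their inverters;
- three ranks containing $K_X,K_Y$, then all $A_i,B_i$, then the inverters of the registers and inputs;
- all $s_\alpha$, all $s'_\alpha$, and the set gates of the registers;
- all partners $g^\circ$.

There are $3h+10$ ranks. Every arc descends except the arcs $g^\circ\to g$, which are reciprocated.

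*The timing.* Let $N=O(bh+\sigma+D)$ be the number of non-input neurons. Put $D=200L$, where $L$ is a positive integer, and call $NL$ consecutive steps a *unit*. We require two properties during the first $13D(M+1)$ units.

(T1) Every non-input neuron fires in every window of one unit.

(T2) For $m=0,1,2$, the neurons $X_{mD+1},\dots,X_{mD+D}$ never fire in this order within a window of 20 units. The same holds for $Y$.

For a given neuron and window, (T1) fails with probability at most $(1-1/N)^{NL}\le e^{-L}$. For a given segment and window, (T2) fails with probability at most

$$\binom{20NL}{D}N^{-D}\le\Big(\frac{20eL}{D}\Big)^D\le e^{-L}.$$

The total failure probability is therefore at most $13D(M+1)NL(N+6)e^{-L}$. This is at most $\varepsilon$ for

$$L=\big\lceil C\big(h\log(b+1)+\log(\sigma+2)+\log(1/\varepsilon)\big)\big\rceil,$$

where $C$ is a large absolute constant. This choice gives the stated size.

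From now on we assume (T1) and (T2). By (T1), a neuron whose in-neighbors stay constant takes its correct value within one unit.

*One cycle.* Let $\Sigma(t)$ be the following state. The counter represents $t$, all $e_\alpha$ are off, and $c$ is on. Timer $X$ is idle, and all latches of $Y$ hold 1. Both registers hold $\mathbf z_t$. The neuron $\bar Y_{3D}$ is on, and every other neuron is stable.

We start in $\Sigma(0)$, except that the inverters of the inputs are all off. These take their correct values within one unit and have no effect until $\bar X_D$ turns off. We claim that for $t<M$, the state $\Sigma(t)$ leads to $\Sigma(t+1)$. Let $\alpha$ be the least fresh task.

(a) *Starting the task.* First $\bar Y_{3D}$ turns off, which releases exactly the gates $s_\beta$ with $\beta\le\alpha$. Those with $\beta<\alpha$ have no effect. So $p_\alpha$ is set, and $e_\alpha$ turns on within six units.

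Until $\bar X_{3D}$ turns off, all $s'_\beta$ stay off. Hence $q_\alpha$ stays off, and $\bar q_\alpha$ blocks every $s_\beta$ with $\beta>\alpha$. It follows by induction on time that the latches of the other tasks in the digit of $\alpha$ or above do not change, and that their $e_\beta$ stay off. In particular, $e_\alpha$ stays on. Any transient values of $e_\beta$ in lower digits affect only still lower digits and $c$, which $e_\alpha$ holds off.

Within two units after $e_\alpha$ turns on, $c$ is off and $\bar c$ is on. Within four, $Y$ is idle and its inverters are on. Within five, all $s_\beta$ and all set gates of $A$ are off. Within six, all tasks in lower digits are fresh and the counter is stable.

The neuron $K_Y$ stays off throughout, since $Y_{2D}$ is on until $\bar c$ turns on. A set gate of $A_i$ can be on only if $A_i$ already holds 1. Register $B$ is protected by $\bar X_D$. Thus both registers keep their contents. By (T2), all of this is complete before $X_D$ turns on.

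(b) *Loading $B$.* Within four units after $X_D$ turns on, $K_X$ is on, the set gates of $B$ equal their terms, and

$$B_i=0,\qquad B_i^\circ=1-F_i(\mathbf u,\mathbf z_t).$$

By (T2), $X_{2D}$ turns on only later. Within three further units, $K_X$ is off, $B$ holds $\mathbf z_{t+1}$, and its inverters are stable. By (T2), this precedes the moment when $X_{3D}$ turns on. Register $A$ is unchanged during this time, because $\bar Y_D$ is on.

(c) *Finishing the task.* Next $\bar X_{3D}$ turns off, which releases the gates $s'_\beta$ with $p_\beta$ on. Only $q_\alpha$ is affected, and it is set. No $p_\beta$ can be set, because $\bar Y_{3D}$ is on. So $e_\alpha$ turns off, $c$ turns on, and the counter represents $t+1$.

Within three more units, $X$ is idle, its inverters are on, and all $s'_\beta$ and all set gates of $B$ are off. Meanwhile $K_X$ stays off, since $X_{2D}$ is on until $c$ turns on. A set gate of $B_i$ can be on only if $B_i$ already holds 1. So $B$ keeps its contents. Timer $Y$ starts from its idle state when $\bar c$ turns off. By (T2), all of this is complete before $Y_D$ turns on.

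(d) *Loading $A$.* The argument of (b), with $Y$ in place of $X$, copies $B$ into $A$. Register $B$ is protected by $\bar X_D$. At the moment when $Y_{3D}$ turns on, the state is $\Sigma(t+1)$.

By (T1), each timer runs for at most $6D+1$ units, so a cycle takes at most $12D+16\le13D$ units. In $\Sigma(M)$ all tasks are finished. Then $\bar Y_{3D}$ turns off, the gates $s_\beta$ turn on, and the net is stable with $\mathbf z_M$ in register $A$. ∎

The first consequence is that Theorem 2 has the correct exponent, up to a constant factor, even for random firing.

**Theorem 5.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $13\le k\le n$, the following holds. Some binary network with $n$ neurons and at most $k$ distinct thresholds has an initial state from which random firing makes at least $(1+n/k)^{\gamma k}$ state changes, with probability at least $1-e^{-\gamma n}$. Its parameters have the precision and tolerance given in Lemma 1.*

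*Proof.* Apply Theorem 4 with $d=s=0$, and write its size bound as $C_0(bh+\ln(1/\varepsilon))$. Take

$$\varepsilon=e^{-n/(2C_0)},\qquad h=\min\Big\{\Big\lfloor\frac{k-10}{3}\Big\rfloor,\Big\lfloor\frac{n}{8C_0}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac{n}{2C_0h}\Big\rfloor.$$

Then $h=\Omega(k)$ and $b\ge\max\{4,n/(4C_0k)\}$. Hence $M\ge b^h\ge(1+n/k)^{\gamma k}$ for a suitable $\gamma$. The net has at most $n$ neurons. Pad it with isolated vertices that are initially on, and apply Lemma 1. ∎

We can now determine the computing power of the model. Consider a family of binary networks of size polynomial in $d$, each with $d$ input neurons, a fixed initial state of the other neurons, and an output neuron. The family *decides a language with error $\varepsilon$* if, on every input, the output in the final stable state of random firing is correct with probability at least $1-\varepsilon$. As usual, P/poly and PSPACE/poly denote polynomial time and polynomial space with polynomial advice. The former is also the class decided by polynomial-size circuits.

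**Theorem 6.** *Polynomial-size families of binary networks decide exactly the following classes.*

1. *With error $0$, the class P/poly.*
2. *With error $1/3$, the class PSPACE/poly. Every language in this class is decided with error $2^{-d}$ by networks whose parameters have $O(\log d)$ bits.*
3. *With error $1/3$ and at most $k$ distinct thresholds, for any fixed $k\ge13$, the class P/poly.*

*Proof.* Rule (3) depends only on the signs of $w_{ij}-\theta_i$ and $1+w_{ij}-\theta_i$. These signs, the order of the thresholds, and the initial state form advice of polynomial length.

For part 1, every finite firing sequence has positive probability. The procedure of Theorem 3 must therefore produce the correct output, and it runs in polynomial time. Conversely, as in [13], a circuit can be built directly. A circuit of NOR gates is a ranked NOR net whose only stable state contains the correct gate values.

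For part 2, a probabilistic machine can simulate random firing in polynomial space, and it halts with probability one. Bounded-error probabilistic polynomial space equals PSPACE [3]. This gives one inclusion.

For the other, take a one-tape machine that uses polynomial space and advice. We may assume that its halting configurations repeat forever and show the answer in a fixed cell. Encode a configuration cell by cell, including the state of the head, and add a bit that records whether the computation has started. If this bit is 0, let $F$ write the initial configuration, with the advice as constants. Otherwise let $F$ perform one step. Each coordinate of $F$ depends on a bounded number of bits, so $\sigma$ is polynomial in $d$. Apply Theorem 4 and Lemma 1 with $b=1$, $\varepsilon=2^{-d}$, and a polynomial $h$ for which $2^h-1$ exceeds the running time.

For part 3, Theorem 2 bounds the expected running time by a polynomial. Bounded-error polynomial time with advice is contained in P/poly [1]. Conversely, use the same $F$ for a polynomial-time machine, with $h=1$ and $b$ larger than its running time. ∎

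The classical and the morphological binary networks thus differ in opposite directions:

- With arbitrary weights, every firing order of a classical network can be exponentially long [15]. A morphological network always has an order of at most quadratic length.
- With weights of logarithmic precision, a classical network makes polynomially many state changes [6]. A randomly firing morphological network can make $2^{\Omega(n)}$, even after its parameters are perturbed by a small multiple of $1/n$.
- The step from P/poly to PSPACE/poly requires large weights in the classical model [11]. In the morphological model it requires many thresholds and a nonzero error probability.

The first two contrasts are unconditional. The third is a strict gain in computing power provided that the two classes differ. Our lower bounds concern the worst case, so they are consistent with the rapid convergence observed in [13] on particular models. For real-valued networks, Theorem 1 proves convergence but gives no rate.
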